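# On Lipschitz autoencoders below the intrinsic dimension and the convergence rate of their reconstruction loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder whose bottleneck has fewer dimensions than the data cannot reconstruct every input. Its average loss can still be small if the networks are steep enough. In this work, we determine how steep they must be. For data spread over $d$ dimensions, a bottleneck of dimension $m\le d-2$, and a bound $L$ on the product of the Lipschitz constants of encoder and decoder, the least mean squared error is $L^{-2m/(d-m+2)+o(1)}$. This is polynomially larger than the volume bound $L^{-2m/(d-m)}$. We first prove the lower bound by a filling argument on random simplices. We then attain it with a random multiscale encoder that stores fewer digits wherever codes are about to collide. More generally, the $p$-th moment of the error has exponent $mp/(d-m+p)$ for all $p\le d-m$. For every $m\ge2$ this formula fails as soon as $p>d-m$, and for even $m$ the exponent is then exactly $m/2$.

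## 1 Introduction

Autoencoders are a standard tool for nonlinear dimension reduction [10]. An encoder sends each input to a short latent vector, and a decoder tries to recover the input from it. The length of this vector is usually chosen without knowing the intrinsic dimension of the data, so it may well be too small.

Without regularity, a small bottleneck loses nothing, since one real number can store the digits of many. Shannon [18] observed that lossless dimension reduction must be discontinuous. Neural networks are continuous, and their derivatives are often penalized to make the code insensitive to input perturbations [17]. The Lipschitz constant is therefore a natural resource for measuring what a bottleneck can carry.

The known topological results are mostly qualitative. Batson et al. [3] showed that the topology of the data can prevent exact reconstruction. Kvalheim and Sontag [12] proved that the squared loss can nevertheless be made arbitrarily small when the latent and intrinsic dimensions agree. For a smaller latent dimension, they proved that the largest error on any open set is bounded away from zero [13]. Quantitative lower bounds come from counting covering balls, as in the theory of stable and Lipschitz widths [4, 16]. Such counts use only the size of the encoder's range. They ignore the errors made while the encoder travels from one code to another. To our knowledge, the rate of the best achievable loss below the intrinsic dimension has remained open for every bottleneck of dimension at least two.

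We study this question for the following class.

**Definition 1.1 (Lipschitz autoencoders).** $\mathcal A(L)$ is the set of pairs of an encoder $F:\mathbb R^d\to\mathbb R^m$ and a decoder $G:\mathbb R^m\to\mathbb R^d$ with $\operatorname{Lip}(F)\le L$ and $\operatorname{Lip}(G)\le1$.

After rescaling the latent space, this is the same as requiring $\operatorname{Lip}(F)\operatorname{Lip}(G)\le L$.

### 1.1 Contribution

We first show that every Lipschitz autoencoder makes one of $m+1$ kinds of error, ranging from small errors on a large set to large errors on a small set (Theorem 2.2). We then construct an autoencoder that nearly meets all these bounds at once (Theorem 3.5). Together they give the exact exponent of the $p$-th moment loss when $p\le d-m$. A second obstruction, caused by crossings in the latent space, gives the exact exponent for all remaining $p$ when $m$ is even (Theorem 4.1). For odd $m\ge3$ and $p>d-m$, our upper and lower bounds do not match.

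### 1.2 Problem definition / Notation

Throughout, $1\le m<d$, $L\ge1$ and $p>0$. We write
$$q=d-m,\qquad \theta=\frac{p}{p+q}.$$
Let $\mu$ be the uniform distribution on $[0,1]^d$. Other distributions are treated in Corollary 4.2. The reconstruction error at $x$ is $e(x)=|G(F(x))-x|$.

**Definition 1.2 (Optimal loss).**
$$\mathcal E_p(L)=\inf_{(F,G)\in\mathcal A(L)}\int e(x)^p\,d\mu(x).$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on $d,m,p$ and on parameters declared fixed, but never on $L$ or on the autoencoder.

## 2 Unavoidable errors of a Lipschitz bottleneck

We begin with the volume bound and the case of one latent coordinate, which shows what that bound misses. We then state the general lower bounds.

### 2.1 The volume bound and one latent coordinate

The codes lie in a ball of radius $CL$, so the reconstructions are covered by $C(L/\varepsilon)^m$ balls of radius $\varepsilon\le1$. Hence $\mu(e\le\varepsilon)\le CL^m\varepsilon^q$, and
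$$\mathcal E_p(L)\ge C^{-1}L^{-mp/q}.\tag{1}$$

The classical scanning construction [18] achieves less once it is made continuous.

**Proposition 2.1.** If $m=1$, then $\mathcal E_p(L)\le CL^{-\theta}$ for every $p>0$.

*Proof.* Let $n=\lfloor L^{1/(p+d-1)}\rfloor$. Let $g$ be the staircase $u\mapsto\min(\lfloor nu\rfloor,n-1)$ on $[0,1]$, with each jump replaced by a linear ramp of width $n^{d-2}/L$. The encoder
$$F(x)=x_1+2\sum_{i=2}^d n^{i-2}g(x_i)$$
is $CL$-Lipschitz. Off the ramps, $F(x)$ lies in an interval $[2k,2k+1]$. It determines $x_1$ exactly and the other coordinates to within $1/n$. Interpolating between these intervals gives a bounded $C$-Lipschitz decoder. The ramps have measure at most $Cn^{d-1}/L$, so the loss is at most $C(n^{-p}+n^{d-1}/L)$. Finally, rescale and replace $L$ by $L/C$. ∎

The term $n^{d-1}/L$ is the cost of moving between codes. With more latent coordinates, a moving code can still carry information in the directions transverse to its motion. The problem is to find how much.

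### 2.2 Errors forced at each latent scale

**Theorem 2.2.** There is $\alpha=\alpha(d,m)>0$ with the following property. For every $(F,G)\in\mathcal A(L)$ with $F$ smooth, and every $R\ge1$, some $j\in\{0,\dots,m\}$ satisfies
$$\mu\big(e>\alpha R^{-(m-j)/q}\big)>\alpha\,(R/L)^j.$$

The proof lays a grid of side $R$ over the latent space and counts intersections of its cells with encoded random simplices. It adapts the filling argument behind Gromov's overlap theorem [8]; see also [6, 11].

*Remark.* Informally, $j$ is the number of latent directions used for travel. Travelling a distance $R$ in $j$ directions takes a fraction $(R/L)^j$ of the inputs. The remaining $m-j$ directions support the resolution $R^{-(m-j)/q}$.

### 2.3 Errors forced by crossings

**Theorem 2.3.** For every $p>0$,
$$\mathcal E_p(L)\ge C^{-1}L^{-m/2}\quad(m\text{ even}),\qquad \mathcal E_p(L)\ge C^{-1}L^{-(m-1)/2-\theta}\quad(m\text{ odd}).$$

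The proof applies the van Kampen–Flores theorem to random simplices.

## 3 A multiscale encoder and its approximation error

We first describe the construction informally. The encoder stores binary digits of the input with decreasing amplitudes. Near a place where a digit changes, the code sweeps out a sheet, and later amplitudes must decrease faster to fit in the transverse directions. Sheets from distant inputs may also cross. Near a crossing, both sheets shrink their amplitudes faster still, which makes them thin enough to separate. The expected loss from this shrinking is offset by the small probability that the crossing has persisted so far.

Placing codes by sums of coloured bumps follows Assouad's embedding [2]; see [15] for a randomized version. Random perturbations are also used to build thick embeddings of complexes in [9].

In this section and its proofs, $|\cdot|$ is the maximum norm. Fix an integer $h\ge2$. For $L\ge R\ge 2^{h^3}$, set
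$$K=R^{1/h^3},\quad \Lambda=K^h,\quad N=(m+1)h^2,\quad r_n=R\Lambda^{-n},\quad \ell=\lceil m\log_2R\rceil .$$
Thus $r_N=R^{-m}$. Let $\Gamma=\{0,1/h,2/h,\dots,m\}$. We work on the finite set $X$ of centres of a fine cubical grid in $[0,1]^d$.

**Definition 3.1 (Asymptotic notation).** $a\prec b$ means $a\le C(\log R)^Cb$, where $C$ depends only on $d,m,h$.

### 3.1 A soft Gray code

Let $Z_l$ be the set of odd multiples of $2^{-l}$ in $(0,1)$. Let $\sigma_l:[0,1]\to\mathbb R$ be a continuous function with $|\sigma_l(u)|=\operatorname{dist}(u,Z_l)$ that changes sign at each point of $Z_l$. The signs of $\sigma_1(u),\sigma_2(u),\dots$ form a Gray code of $u$.

A system of *triggers* consists of functions $z_{n,c}:X\to[0,4r_n]$, for $0\le n<N$ and $c\in\Gamma$, with $z_{n,0}\equiv4r_n$. For $0\le j\le d$, put
$$\kappa(j,c)=2^{-(d-j)/(m-j-c)}\ \text{ if } j+c<m,\qquad \kappa(j,c)=0\ \text{ otherwise}.$$
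This number is less than $1/2$ and is nonincreasing in both arguments.

Given triggers and $x\in X$, define amplitudes $\rho_l$, soft digits $f_{l,i}$ and depths $b_{l,i}$, for $1\le l\le\ell$ and $1\le i\le d$, as follows. Start with $\rho_1=R/2$ and set
$$f_{l,i}=\operatorname{median}\{-\rho_l,\;L\sigma_l(x_i),\;\rho_l\},\qquad b_{l,i}=\rho_l-|f_{l,i}|.$$
Let $\beta_{l,j}$ be the $j$-th largest of the $d$ numbers $\max_{l'\le l}b_{l',i}$, with $\beta_{l,0}=\infty$. The next amplitude is
$$\rho_{l+1}=\min\Big\{\frac{\rho_l}2,\ \min_{n,j,c}\max\Big(\kappa(j,c)\rho_l,\ r_{n+1},\ \frac{\rho_l}2-\frac18\min\{\beta_{l,j},\,z_{n,c}(x),\,(5r_n-\rho_l)_+\}\Big)\Big\}.\tag{2}$$
In particular, $0<\rho_l\le R2^{-l}$.

Let $\Phi(x)$ list all the $\rho_l$ and $f_{l,i}$, and put $\omega(x,x')=|\Phi(x)-\Phi(x')|$. Define $\omega_a$ in the same way after applying $u\mapsto\operatorname{sign}(u)(|u|-5a)_+$ to every entry. Then
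$$\omega_{a'}\le\omega_a\le\omega\le\omega_a+10a\qquad(a\le a').\tag{3}$$
The number of coordinates in transit at scale $a$ is
$$J_a(x)=\#\{i:\max_l b_{l,i}(x)>5a\}.$$

A term of (2) with index $n$ has no effect while $\rho_l\ge5r_n$. This gives a causality property:
$$\text{for }a\ge r_n,\quad \omega_a\text{ and }J_a\text{ depend only on triggers with index less than }n.\tag{4}$$
The triggers are *admissible* if each $z_{n,c}$ is $1$-Lipschitz with respect to $\omega_{r_n}$.

**Lemma 3.1 (Stability and separation).** For admissible triggers:

(a) $\omega(x,x')\le2L|x-x'|$.

(b) If $|x-x'|>2^{-l}$ with $1\le l\le\ell$, then $\omega(x,x')\ge\rho_l(x)/2$.

**Lemma 3.2 (Covering).** Let the triggers be admissible. Let $r_{n+1}\le a\le a'\le r_n$, $c\in\Gamma$ and $m-c\le w\le d$. Suppose that $Y\subset X$ has $\omega$-diameter at most $20a'$, and that $z_{n,c}=4r_n$ and $J_a\le w$ on $Y$. Then $Y$ is a union of $\prec(a'/a)^w$ sets of $\omega$-diameter less than $a$.

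A trigger of strength $c$ therefore lowers the local covering dimension to $m-c$, provided that at most $m-c$ coordinates are in transit.

### 3.2 Placing the code in the latent space

We now build the triggers and the encoder together, passing down the scales $a=RK^{-k}$, $0\le k\le hN$. *Stage $n$* consists of the $h$ scales in $(r_{n+1},r_n]$. Start with $z_{0,c}=0$ for $c>0$. When stage $n$ begins, the triggers with index at most $n$ are known. By (4), so are $\omega_a$ and $J_a$ for all $a\ge r_{n+1}$.

At scale $a$, use a fixed rule to choose a maximal set of *centres* with pairwise $\omega_a$-distances at least $a$. Assign each point to a centre at distance less than $a$. This partitions $X$ into *cells*. Colour the centres with $\chi$ colours so that centres of equal colour are at $\omega_a$-distance at least $4a$. For each centre $v$, take a vector $\xi_v\in[-1,1]^m$, and set
$$\psi_v(x)=\min\{1,(2-\omega_a(x,v)/a)_+\},\qquad \zeta_a(x)=\frac{a}{2\chi hN}\sum_v\psi_v(x)\,\xi_v .$$
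Let $F^a=\sum_{a'>a}\zeta_{a'}$, $F_n=F^{r_n}$ and $F=F_N$. Bumps of equal colour have disjoint supports, so
$$F^a\text{ is }1\text{-Lipschitz for }\omega_a,\qquad |F^{a'}-F^a|\le a/2\quad(a'\le a).\tag{5}$$

The *crowding* $M_a$ is the maximum, over $y\in\mathbb R^m$, of the number of cells of scale $a$ that contain a point $x$ with $J_a(x)\le m$ and $|F^a(x)-y|\le a$.

**Lemma 3.3 (Crowding).** One can take $\chi\prec1$. There is $B\prec1$ such that, whatever the earlier choices, independent uniform vectors $\xi_v$ at scale $a$ give $M_{a/K}\le B(M_a+K^m)$ with probability at least $1/2$.

We draw the $\xi_v$ uniformly, conditioned on this event. There is one cell at scale $R$, and the number of scales is fixed. Hence
$$M_a\prec K^m\quad\text{at all scales, for every outcome}.\tag{6}$$

To define the next triggers, let
$$\Omega_{n,c}=\{x':z_{n,c}(x')=4r_n,\ J_{r_{n+1}}(x')\le m-c\}.$$
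For $c<m$ and $n+1<N$, let $z_{n+1,c+1/h}(x)$ be the truncation to $[0,4r_{n+1}]$ of
$$\max_{x'\in\Omega_{n,c}}\min\big\{6r_{n+1}-|F_{n+1}(x)-F_{n+1}(x')|,\ \ \omega_{r_n}(x,x')-4r_n\big\}.\tag{7}$$
An empty maximum gives zero. These triggers are admissible by (3) and (5).

**Lemma 3.4 (Collisions).** Let $A_{n,c}(x)$ be the event that some $x'\in\Omega_{n,c}$ satisfies $\omega_{r_n}(x,x')\ge4r_n$ and $|F_{n+1}(x)-F_{n+1}(x')|\le6r_{n+1}$. Then
$$\mathbb P\big(A_{n,c}(x)\mid\text{stages before }n\big)\prec K^m\Lambda^{-c}.$$

### 3.3 The approximation error

**Theorem 3.5.** Fix $\gamma>0$. For all $L\ge R\ge1$ there is an autoencoder in $\mathcal A(CL)$ with $e\le C$ on the cube and
$$\mu(e>s)\le CR^\gamma\sum_{j=0}^m\Big(\frac RL\Big)^j\min\{1,\ R^{-(m-j)}s^{-q}\}\qquad\text{for all }s>0.$$

The $j$-th term starts to decay at the error $R^{-(m-j)/q}$, which is the threshold in Theorem 2.2.

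## 4 Convergence rate of the reconstruction loss

**Theorem 4.1 (Autoencoding rates).** Let $1\le m<d$ and $L\to\infty$.

1. If $0<p\le d-m$, or if $m=1$, then $\mathcal E_p(L)=L^{-mp/(d-m+p)+o(1)}$.
2. If $p>d-m$ and $m$ is even, then $\mathcal E_p(L)=L^{-m/2+o(1)}$.
3. If $p>d-m$ and $m\ge3$ is odd, then $C^{-1}L^{-(m-1)/2-\theta}\le\mathcal E_p(L)\le L^{-m/2+o(1)}$.

All lower bounds hold with a constant factor in place of $L^{o(1)}$. In particular, for $m\le d-2$ the optimal mean squared error is
$$\mathcal E_2(L)=L^{-\frac{2m}{d-m+2}+o(1)}.$$

**Corollary 4.2.** Let the data be $g(U)$, where $g$ is a bi-Lipschitz map from $[0,1]^d$ into any Euclidean space. The upper bounds of Theorem 4.1 hold for every law of $U$. The lower bounds hold whenever that law dominates a positive multiple of Lebesgue measure on some subcube.

*Proof.* Extend $g$ and $g^{-1}$ to Lipschitz maps (Lemma A.1). Composing with them transfers autoencoders in either direction, and changes errors and Lipschitz constants by bounded factors. The lower bounds follow by restricting to the subcube. For the upper bounds, let $V\sim\mu$ be independent of $U$. Then $(U+V)/2$ has density at most $2^d$. So, for some $v$, the encoder $F((\,\cdot+v)/2)$ and decoder $2G-v$ attain the bound. ∎

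*Remark (Neural networks).* Interpolation on a fine regular triangulation approximates a Lipschitz map uniformly on compact sets. It increases the Lipschitz constant by a factor depending only on dimension. Continuous piecewise affine maps are ReLU networks [1]. Theorem 4.1 therefore also holds for ReLU autoencoders of unrestricted size.

## 5 Discussion and conclusion

**The cost of continuity.** Compared with the volume bound (1), the denominator of the exponent rises from $d-m$ to $d-m+p$. For squared loss and $m\le d-2$, the transitions between codes cost as much as two additional data dimensions.

**A change of regime.** If $m\ge2$ and $p>d-m$, then $\theta>1/2$, and the exponents in Theorem 2.3 are strictly smaller than $m\theta$. So $p=d-m$ is the exact limit of the formula in part 1 of Theorem 4.1. For even $m$, the exponent beyond that point depends on neither $p$ nor $d$.

**Limitations.** We have not determined the exponent in part 3. For squared loss, this leaves only the case $m=d-1$ with $m\ge3$ odd. We do not know whether the factor $L^{o(1)}$ is needed. The results concern expressive power, and do not show that training finds these autoencoders.

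**Conclusion.** We have characterized the loss of Lipschitz autoencoders below the intrinsic dimension for all $p\le d-m$, and for all $p$ when $m$ is even or equal to one. The rate comes from balancing latent directions that store information against those used for moving between codes, until crossings become the main source of error.

## A Supporting results

**Lemma A.1 (McShane).** A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

**Lemma A.2 (van Kampen–Flores [14, Theorem 5.1.1]).** Every continuous map from the $k$-skeleton of the simplex $\Delta^{2k+2}$ to $\mathbb R^{2k}$ identifies points of two disjoint faces.

The next statement is a weak form of intrinsic linking [5]. We derive it for completeness.

**Lemma A.3.** Every continuous map $f$ from the $k$-skeleton of $\Delta^{2k+1}$ to $\mathbb R^{2k-1}$ identifies a point of a $(k-1)$-face with a point of a disjoint $k$-face.

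*Proof.* Let $w\ge0$ be continuous, and positive exactly on the interiors of the $k$-faces containing vertex $0$. Map the skeleton by $(f,-w)$. Add a vertex $v$, and map the cone over the $(k-1)$-skeleton by $(1-s)\lambda+sv\mapsto((1-s)f(\lambda),s)$.

Lemma A.2 gives two points in disjoint faces with the same image. At most one of these faces contains $v$. The last coordinate then shows that both points lie in the original skeleton. If both were interior to $k$-faces, those faces would be complementary. Exactly one would contain vertex $0$, and the last coordinates would differ. Thus one point lies in a $(k-1)$-face. Enlarge the two faces if necessary. ∎

A *random $j$-simplex* is the map $S(\lambda)=\sum_{i=0}^j\lambda_ix_i$ on $\Delta^j$, with independent $x_i\sim\mu$. A *random grid of side $R$* is the cubical grid in $\mathbb R^m$ translated by an independent uniform vector in $[0,R)^m$.

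**Lemma A.4.** Let $0\le j\le m$ and $(F,G)\in\mathcal A(L)$.

(a) The image of $S$ meets a given ball of radius $\varepsilon\le2$ with probability at most $C\varepsilon^{d-j}$.

(b) Let $H$ be a Borel set. The probability that $F$ maps some point of $S(\Delta^j)\cap H$ into the $(m-j)$-skeleton of the random grid is at most $C(L/R)^j\mu(H)$.

(c) Fix $\eta>0$. Let $P_\eta(S)$ be the largest size of a $1/L$-separated subset of $\{\lambda:e(S(\lambda))\ge\eta\}$. Then $\mathbb EP_\eta(S)\le CL^j\int e^p\,d\mu$.

*Proof.* Some $\lambda_i$ is at least $1/(j+1)$. So, for each $\lambda$, the point $S(\lambda)$ has density at most $(j+1)^d$ on the cube. A union bound over an $\varepsilon$-net of $\Delta^j$ proves (a).

For (b), a point lies in the skeleton when some $j$ of its coordinates lie in a translate of $R\mathbb Z^j$. Fix these coordinates. The corresponding Jacobian of $F\circ S$ is at most $CL^j$. By the area formula, the number of solutions with $S(\lambda)\in H$, averaged over the translation, is at most $C(L/R)^j\operatorname{vol}(S^{-1}H)$. Take expectations.

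For (c), the function $e\circ S$ is $CL$-Lipschitz. The separated points therefore have disjoint neighbourhoods, each of volume at least $C^{-1}L^{-j}$, on which $e\circ S\ge\eta/2$. Take expectations and apply Markov's inequality. ∎

## B Proofs

### Proof of Theorem 2.2

Put $\varepsilon_j=\alpha R^{-(m-j)/q}$, with $\alpha\le1$. Suppose that $\mu(e>\varepsilon_j)\le\alpha(R/L)^j$ for every $j$. We derive a contradiction when $\alpha$ is small.

**Intersection parities.** For a closed grid cell $Q$ of dimension $m-j$, define
$$\phi_Q(x_0,\dots,x_j)=\#\{\lambda\in\Delta^j:F(S(\lambda))\in Q\}\bmod2 .$$
For a function $\phi$ with values modulo two, put $\|\phi\|=\mathbb P(\phi\ne0)$ and
$$\delta\phi(x_0,\dots,x_{j+1})=\sum_i\phi(x_0,\dots,\widehat{x_i},\dots,x_{j+1}).$$

By the theorems of Sard and Fubini, almost every translation of the grid has the following property. For almost every simplex of dimension at most $m+1$, the restriction of $F\circ S$ to each face is transverse to each cell. The preimage of $Q$ in a $(j+1)$-simplex is then a compact one-dimensional manifold. Counting its endpoints gives
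$$\delta\phi_Q=\sum_{Q'\text{ facet of }Q}\phi_{Q'}\quad\text{almost everywhere}.\tag{8}$$
The sum is empty when $Q$ is a vertex.

**Every parity has small norm.** By Lemma A.4(b) and Markov's inequality, we can fix such a translation with one further property. For each $j$, the probability that a random $j$-simplex has a point with $e>\varepsilon_j$ and code in the $(m-j)$-skeleton is at most $C\alpha$.

A point with $e\le\varepsilon_j$ and code in $Q$ lies within $\varepsilon_j$ of $G(Q)$. The set $G(Q)$ is covered by $C(R/\varepsilon_j)^{m-j}$ balls of radius $\varepsilon_j$. Lemma A.4(a) gives
$$\|\phi_Q\|\le C\alpha+C(R/\varepsilon_j)^{m-j}\varepsilon_j^{d-j}=C\alpha+C\alpha^q\le C\alpha .$$

**Filling.** Suppose that $\psi$ has at least two arguments and $\delta\psi=0$. For almost every $y$, the function $g=\psi(y,\cdot)$ satisfies $\delta g=\psi$. We may choose $y$ so that also $\|g\|\le\|\psi\|$.

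By induction on $\dim Q$, define
$$\psi_Q=\phi_Q+\sum_{Q'\text{ facet of }Q}g_{Q'},$$
and, when $\dim Q<m$, let $g_Q$ be such a filling of $\psi_Q$. This is possible because $\delta\psi_Q=0$. Indeed, the $\phi$ terms cancel by (8), and each face of codimension two contributes its $g$ term twice.

A cell has at most $2m$ facets, so $\|\psi_Q\|\le C\alpha$ throughout. When $\dim Q=m$, the function $\psi_Q$ has one argument and $\delta\psi_Q=0$, so it is almost everywhere constant. For small $\alpha$ it must vanish.

The range of $F$ on the cube is bounded, so only finitely many $\phi_Q$ and $g_Q$ are nonzero. Sum the identities $\psi_Q=0$ over all $m$-cells. Each $g_{Q'}$ occurs twice, and so $\sum_Q\phi_Q=0$. But almost every code lies in exactly one $m$-cell, so this sum equals $1$. ∎

### Proof of Theorem 2.3

Write $\mathcal L=\int e^p\,d\mu$. Draw $m+3$ independent points from $\mu$, and map $\Delta^{m+2}$ affinely to their convex hull. Any $m+2\le d+1$ of the points are almost surely affinely independent. Hence there is a fixed $\eta>0$ such that, with probability at least $1/2$, all disjoint faces of total dimension at most $m$ have images at distance at least $\eta$. Call this event $\mathcal S$. We identify points of the simplex with their images when applying $F$ or $e$.

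**Even $m=2k$.** On $\mathcal S$, Lemma A.2 gives two points of $k$-faces that have the same code and are at distance at least $\eta$. One of them has $e\ge\eta/2$. Lemma A.4(c) yields $1/2\le CL^k\mathcal L$.

**Odd $m=2k-1$.** Take a random grid whose cubes have diameter $\eta/8$. Suppose that $\mathcal S$ holds and that $e\le\eta/8$ on all $(k-1)$-faces. We claim that there are a $(k-1)$-face $T$, a disjoint $k$-face $S$, and points $y\in T$, $z\in S$ such that
$$F(y)\text{ lies in the grid's }k\text{-skeleton},\qquad |F(y)-F(z)|\le\eta/8,\qquad e(z)\ge\eta/2.\tag{9}$$

To prove this, use radial projections as in [7]. A Lipschitz image of a $k$-dimensional complex misses an interior point of each grid cell of higher dimension. Project from such points, in decreasing order of dimension. This gives a continuous map $g$ from the $k$-skeleton of the simplex to that of the grid, with $|g-F|\le\eta/8$.

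Let $f=(1-\varphi)F+\varphi g$, where $\varphi\in[0,1]$ is continuous, vanishes where $e\le\eta/8$, and equals one where $e\ge\eta/2$. Lemma A.3 gives $y,z$ with $F(y)=f(y)=f(z)$. Thus $|F(y)-F(z)|\le\eta/8$ and $e(z)\ge\eta-\eta/8-\eta/8$. It follows that $f(z)=g(z)$, which proves (9).

Let $0<\varepsilon\le1$. On $\mathcal S$, at least one of three events occurs.

- Some $(k-1)$-face has a point with $e>\eta/8$. By Lemma A.4(c), this has probability at most $CL^{k-1}\mathcal L$.
- Property (9) holds with $e(y)>\varepsilon$. By Lemma A.4(b), this has probability at most $CL^{k-1}\varepsilon^{-p}\mathcal L$.
- Property (9) holds with $e(y)\le\varepsilon$.

For the third event, fix the pair of faces and condition on $S$ and on the grid. The code $F(y)$ lies in one of at most $CP_{\eta/2}(S)$ grid cells of dimension $k$. The image under $G$ of each cell is covered by $C\varepsilon^{-k}$ balls of radius $\varepsilon$. The face $T$ is independent of $S$ and of the grid. By Lemma A.4(a) and (c), the probability is at most
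$$C\,\mathbb EP_{\eta/2}(S)\,\varepsilon^{-k}\varepsilon^{d-k+1}\le CL^k\varepsilon^q\mathcal L .$$
Taking $\varepsilon=L^{-1/(p+q)}$ gives $1/2\le CL^{k-1+\theta}\mathcal L$. ∎

### Proof of Lemma 3.1

Let $U_l=\max_{l'\le l}|\rho_{l'}(x)-\rho_{l'}(x')|$. We prove the following implication, which we will use again:
$$|f_{l,i}(x)-f_{l,i}(x')|\le U_l+\eta\ \text{ for all }l,i\quad\Longrightarrow\quad\omega(x,x')\le2\eta.\tag{10}$$

Compare (2) at the two points. For $j\ge1$, the values of $\beta_{l,j}$ differ by at most $2U_l+\eta$. A trigger with index $n$ matters only if $\rho_l<5r_n$ at one of the points. In that case all entries of later levels, at both points, have size at most $5r_n+U_l$. Hence $\omega_{r_n}(x,x')\le2U_l+\eta$. By admissibility, the two values of the trigger differ by at most this amount. Therefore
$$|\rho_{l+1}(x)-\rho_{l+1}(x')|\le\tfrac12U_l+\tfrac18(2U_l+\eta).$$
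Since $U_1=0$, induction gives $U_l\le\eta/2$. This proves (10). Part (a) is the case $\eta=L|x-x'|$.

For (b), take $i$ with $|x_i-x_i'|>2^{-l}$. Let $l'\le l$ be the least level for which a point $u\in Z_{l'}$ lies strictly between $x_i$ and $x_i'$. By minimality, both lie within $2^{-l'}$ of $u$. On that interval, $\sigma_{l'}$ is linear with slope $\pm1$ and vanishes at $u$. Thus
$$\omega(x,x')\ge\min\{\rho_{l'}(x),\rho_{l'}(x'),L2^{-l}\}\ge\min\{\rho_l(x),\rho_l(x')\}\ge\rho_l(x)-\omega(x,x').$$
This proves (b). ∎

### Proof of Lemma 3.2

**Types.** Put $a_0=a/5$ and $a_1=40a'$. For a point $x$, let $\nu(u)=\#\{l:\rho_l(x)>u\}$. For each coordinate $i$, let $l_i$ be the first level with $b_{l_i,i}>a_0$, and put $u_i=\min(b_{l_i,i},a_1)$. If there is no such level, put $l_i=\infty$ and $u_i=a_0$.

The *type* of $x$ consists of $\nu(a_0)$, $\nu(a_1)$, and the values $l_i$, $\nu(u_i)$, $\lfloor\log_2u_i\rfloor$ for all $i$. There are $\prec1$ types. Fix one, together with a reference point $x^0\in Y$ of this type. By Lemma 3.1(b), every point of $Y$ of this type is within $2^{-\nu(a_1)}$ of $x^0$.

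**Records.** For each coordinate, record the following.

- If $l_i=\infty$, record the dyadic interval of length $2^{-\nu(a_0)}$ containing $x_i$.
- Otherwise, record the dyadic interval of length $2^{-l_i}$ containing $x_i$, together with $\lfloor b_{l_i,i}/a_0\rfloor$.

Two points with equal type and records satisfy the hypothesis of (10) with $\eta=2a_0$. There are three cases.

- If $l>\nu(a_0)$, both soft digits have size at most $a_0$.
- If $l\le\nu(a_0)$ and $l<l_i$, they equal $\pm(\rho_l-b_{l,i})$ with the same sign, and both depths lie in $[0,a_0]$.
- If $l\ge l_i$, the digits at level $l_i$ are untruncated and come from the same linear piece of $\sigma_{l_i}$. Hence $L|x_i-x_i'|\le U_{l_i}+a_0$, which gives the bound at level $l$.

Each record therefore defines a set of diameter at most $4a_0<a$.

**Counting records.** From now on, $u_i$ and $\rho_l$ refer to $x^0$. If $l_i$ is finite, then $\rho_{l_i}\ge u_i$, so $l_i\le\nu(u_i)+1$. In all cases there are at most $C2^{\nu(u_i)-\nu(a_1)}$ choices of the interval.

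The recorded depth varies by at most $a_1$ over $Y$. If $u_i<a_1/2$, the type forces it to be less than $2u_i$. Either way, there are at most $Cu_i/a_0$ choices of its rounded value.

Put $j(u)=\#\{i:u_i\ge u\}$. The binary logarithm of the number of records is then at most
$$C+\sum_{l:\ a_0<\rho_l\le a_1}\big(d-j(\rho_l)\big)+\int_{a_0}^{a_1}j(u)\,d\log_2u.\tag{11}$$

Call $l<\ell$ *regular* if $a<\rho_{l+1}<\rho_l\le a'$ and no $u_i$ lies in $[\rho_{l+1},4\rho_l)$. The amplitudes at least halve at each step, so all but $C$ of the levels in (11) are regular.

For a regular level, $j(u)$ has a constant value $j$ on $[\rho_{l+1},\rho_l]$. These $j$ coordinates have depths at least $4\rho_l$, which must occur at earlier levels. Thus $\beta_{l,j}\ge4\rho_l$. Also $z_{n,c}\ge4\rho_l$ and $5r_n-\rho_l\ge4\rho_l$. Since $\rho_{l+1}>r_{n+1}$, rule (2) forces $\rho_{l+1}\le\kappa(j,c)\rho_l$. Hence $j+c<m$ and
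$$d-j\le(m-c-j)\log_2\frac{\rho_l}{\rho_{l+1}}\le\int_{\rho_{l+1}}^{\rho_l}(w-j(u))_+\,d\log_2u .$$

So (11) is at most $C+\int_{a_0}^{a_1}\max\{w,j(u)\}\,d\log_2u$. For $u>5a$ we have $j(u)\le J_a(x^0)\le w$. The bound is therefore at most $C+w\log_2(a'/a)$. ∎

### Proof of Lemma 3.3

To apply Lemma 3.2 during the construction, set all future triggers of positive strength to zero. This system is admissible. By (4), it gives the same cells and the same values of $J_a$ at the scales in question.

Take $a'=a$, $c=0$ and $w=d$ in that lemma. It shows that a set of $\omega$-diameter at most $20a$ contains $\prec1$ centres of scale $a$. By (3), greedy colouring needs $\chi\prec1$ colours, and a set of diameter less than $a$ meets $\prec1$ cells. A cell of scale $a'$ has $\omega$-diameter at most $12a'$. So, for parameters as in Lemma 3.2 and any cell $P$ of scale $a'$,
$$P\cap\{z_{n,c}=4r_n,\ J_a\le w\}\ \text{ meets }\prec(a'/a)^w\text{ cells of scale }a.\tag{12}$$

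Now consider the step from $a$ to $a/K$. Take all pairs $(P,P')$ of cells at these two scales whose intersection contains a point with $J_{a/K}\le m$. Choose a representative point in each such intersection. By (12), each $P$ belongs to $\prec K^m$ pairs.

Suppose that $P'$ is counted in $M_{a/K}$ at some latent point. Round that point to $y\in(a/K)\mathbb Z^m$. By (5), there is a pair $(P,P')$ with two properties:

- $P$ contains a point with $J_a\le m$ and $|F^a-y|\le3a$.
- The representative satisfies $|F^{a/K}-y|\le4a/K$.

For fixed $y$, at most $CM_a$ cells $P$ have the first property. Fix a colour, and condition on the vectors of all other colours. The cells of the chosen colour are translated independently, each uniformly over a cube of side $a/(\chi hN)$. Each representative in them has the second property with probability $\prec K^{-m}$.

The number of such representatives is thus a sum of independent variables in $[0,H]$, where $H\prec K^m$. Its mean $\bar m$ satisfies $\bar m\prec M_a$. The exponential moment bound shows that the sum exceeds $2\bar m+Ht$ with probability at most $e^{-t}$.

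Since $|F^{a/K}|\le R$, only $R^C$ lattice points $y$ matter. Take $t=C\log R$, and use a union bound over these points and over the colours. ∎

### Proof of Lemma 3.4

Condition on the earlier stages. This fixes $\Omega_{n,c}$ and all cells down to scale $r_{n+1}$. The vectors of stage $n$ have joint density at most $2^h$ relative to independent uniform vectors. We may therefore compute under the latter law.

By (5) and (6), any witness $x'$ lies in one of $\prec K^m$ cells $P$ of scale $r_n$, and these cells are determined by the past. The centre $v$ of its cell satisfies $\omega_{r_n}(x,v)\ge3r_n$. Hence $\psi_v(x)=0$, while $\psi_v=1$ on $P$.

By (12), the set $P\cap\Omega_{n,c}$ meets $\prec\Lambda^{m-c}$ cells $P'$ of scale $r_{n+1}$. Choose a point $x''$ in each $P\cap P'$. If this intersection contains a witness, then $|F_{n+1}(x'')-F_{n+1}(x)|\le8r_{n+1}$. Given all vectors except $\xi_v$, this has probability $\prec\Lambda^{-m}$. A union bound gives $\prec K^m\Lambda^{m-c}\Lambda^{-m}$. ∎

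### Proof of Theorem 3.5

Choose $h>2(m+1)^2/\gamma$. For bounded $R$, a constant autoencoder suffices. Otherwise use the construction of Section 3. By (5) and Lemma 3.1(a), $F$ is $2L$-Lipschitz on $X$.

**Coordinates in transit.** Define the deterministic number
$$j(x)=\#\{i:\ |\sigma_l(x_i)|<2^{-l}R/L\text{ for some }l\le\ell\}.$$
Every coordinate with a positive depth is counted, so $J_a(x)\le j(x)$. Under $\mu$, the coordinates are counted independently, each with probability at most $\ell R/L$. For a sufficiently fine grid $X$,
$$\frac{\#\{x\in X:j(x)\ge j\}}{\#X}\prec(R/L)^j.\tag{13}$$

Fix $x$ with $j=j(x)<m$, and let $s=2^{-l}$ with $1\le l\le\ell$. Let $B_l(x)$ be the event that some $x'\in X$ satisfies
$$j(x')\le j,\qquad |x-x'|>s,\qquad |F(x)-F(x')|\le s.$$
We will prove that
$$\mathbb P(B_l(x))\prec R^{2(m+1)^2/h}\,R^{-(m-j)}s^{-q}.\tag{14}$$

**Loss of amplitude.** Let $c_n=\max\{c:z_{n,c}(x)>0\}$, so that $c_0=0$. If $z_{n+1,c+1/h}(x)>0$, then $A_{n,c}(x)$ occurs. Since $\Lambda^{1/h}=K$, Lemma 3.4 gives
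$$\mathbb E\big[\Lambda^{c_{n+1}}\mid\text{stages before }n\big]\prec K^{m+1}.\tag{15}$$

Let $n_0$ be the least $n\le N$ with $30r_n\le\rho_l(x)$, or $N+1$ if there is none. Then $n_0\ge1$ and $\rho_l(x)<30r_{n_0-1}$. Put
$$W_k=\prod_{n<\min(k,N)}\Lambda^{c_n}.$$

Consider a step $l'<l$, and write $t=\log_2(\rho_{l'}/\rho_{l'+1})$. If $t=1$, then $(m-j)t\le d-j$. If $t>1$, the minimum in (2) is attained by a term $(n,j',c)$ with
$$j'\le j,\qquad c\le c_n,\qquad [\rho_{l'+1},\rho_{l'}]\subset[r_{n+1},5r_n].$$
In particular $n<n_0$ and $\rho_{l'+1}\ge\kappa(j,c_n)\rho_{l'}$. Hence
$$(m-j)t\le d-j+c_nt.$$
This inequality also holds, trivially, when $j+c_n\ge m$.

The values of $t$ assigned to one index $n$ sum to at most $\log_2(5\Lambda)$. Summing over all steps gives $(R/\rho_l)^{m-j}\prec s^{-(d-j)}W_{n_0}$, and therefore
$$1\prec(r_{n_0-1}/R)^{m-j}\,s^{-(d-j)}\,W_{n_0}.\tag{16}$$

**Persistence of a collision.** Let $n_1$ be the largest $n\le N$ with $r_n\ge s$. Then $r_{n_1}\le\Lambda s$. Suppose that $x'$ witnesses $B_l(x)$. By Lemma 3.1(b), (3) and (5),
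$$\omega_{r_n}(x,x')\ge5r_n\quad(n_0\le n\le N),\qquad |F_n(x)-F_n(x')|\le2r_n\quad(n\le n_1).$$

Both points lie in every $\Omega_{n,0}$. If both lie in $\Omega_{n,c}$, with $c<m$ and $n_0\le n<n_1-1$, then (7) sets $z_{n+1,c+1/h}=4r_{n+1}$ at both. By induction, for $n_0\le n<n_1$, both lie in $\Omega_{n,c}$ whenever $c\in\Gamma$ and $c\le\min\{(n-n_0)/h,\,m-j\}$. Consequently,
$$A_{n,m-j}(x)\text{ occurs for every }n\text{ with }n_0+mh\le n<n_1.\tag{17}$$

Fix $k\in\{1,\dots,N+1\}$. By (16) and (17),
$$\mathbb P(B_l(x),\,n_0=k)\prec\Big(\frac{r_{k-1}}R\Big)^{m-j}s^{-(d-j)}\ \mathbb E\Big[W_k\prod_{k+mh\le n<n_1}\mathbf 1_{A_{n,m-j}(x)}\Big].$$
The variable $W_k$ is determined before stage $k$. Successive conditioning, with (15) and Lemma 3.4, bounds the expectation by
$$\prec K^{(m+1)N}\Lambda^{-(m-j)(n_1-k-mh)}.$$
This remains valid when the product is empty. Since $r_{k-1}\Lambda^{-(n_1-k)}=\Lambda r_{n_1}\le\Lambda^2s$, we obtain
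$$\mathbb P(B_l(x),\,n_0=k)\prec K^{(m+1)N}\Lambda^{m(mh+2)}R^{-(m-j)}s^{-q}.$$
Each of the first two factors is at most $R^{(m+1)^2/h}$. Summing over $k$ proves (14).

**The decoder.** Set $\bar e(x)=1$ if $j(x)\ge m$. Otherwise set
$$\bar e(x)=2\max\{2^{-l}:\ l=\ell\text{ or }B_l(x)\text{ occurs}\}.$$
For all $x,x'\in X$,
$$|x-x'|\le2|F(x)-F(x')|+\bar e(x)+\bar e(x').\tag{18}$$
To see this, assume $j(x')\le j(x)$. The claim is immediate if $j(x)\ge m$ or $|x-x'|\le2^{-\ell}$. Otherwise choose $l$ with $2^{-l}<|x-x'|\le2^{1-l}$. Then either $|F(x)-F(x')|>2^{-l}$ or $B_l(x)$ occurs.

Define the decoder coordinatewise by
$$G_i(y)=\min_{x\in X}\big(x_i+\bar e(x)+2|y-F(x)|\big).$$
It is $2$-Lipschitz, and (18) gives $|G(F(x))-x|\le\bar e(x)$ on $X$. Extend $F$ by Lemma A.1. For a sufficiently fine grid, the error on the grid cube around $x$ is at most $2\bar e(x)$.

By (13) and (14), for each $l<\ell$ the expected fraction of points with $\bar e\ge2^{1-l}$ is
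$$\prec R^{2(m+1)^2/h}\sum_{j=0}^m(R/L)^j\min\{1,R^{-(m-j)}2^{lq}\}.$$
By Markov's inequality, one outcome satisfies all these bounds after multiplication by $2\ell$. Our choice of $h$ absorbs the logarithms into $R^\gamma$. For $s\le C2^{-\ell}$, the asserted bound is trivial because of its $j=0$ term. Passing to Euclidean norms and rescaling the latent space completes the proof. ∎

### Proof of Theorem 4.1

Take $R=L^{q/(p+q)}$. Then $R/L=R^{-p/q}$, so for every $j$,
$$R^{-(m-j)p/q}(R/L)^j=L^{-m\theta}.\tag{19}$$

Mollifying $F$ preserves its Lipschitz bound and changes the loss arbitrarily little. Theorem 2.2 and (19) therefore give $\mathcal E_p(L)\ge C^{-1}L^{-m\theta}$ for all $p$. The other lower bounds are Theorem 2.3.

For $p\le q$, apply Theorem 3.5 and the inequality $\min(1,y)\le y^{p/q}$. By (19),
$$\int e^p\,d\mu\le R^{-mp}+\int_{R^{-m}}^{C}ps^{p-1}\mu(e>s)\,ds\le CR^\gamma\log(2R)\,L^{-m\theta}.$$
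Replace $L$ by $L/C$, and note that $\gamma>0$ is arbitrary. Together with Proposition 2.1, this proves part 1.

For $p>q$, use the autoencoder constructed for $p=q$. Its error is bounded, so $\int e^p\,d\mu\le C\int e^q\,d\mu\le L^{-m/2+o(1)}$. This proves the upper bounds in parts 2 and 3. ∎
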